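# THE EXTREMAL LIMIT DISTRIBUTION IN GENERALIZED *M*-ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit distribution of the solution to a sampled generalized equation depends on its set-valued term and need not be normal. We consider estimating functions that satisfy the information identity of maximum likelihood and standard regularity conditions. For any linear function of the estimate, we find the stochastically largest limit law of the absolute error over all proto-differentiable maximal monotone terms. If the term involves at most three linear combinations of the parameters, this is the half-normal law of the unconstrained estimate. The underlying inequality is non-asymptotic and also covers projections. In dimension at most three, under spherically symmetric noise, projecting onto a closed convex set that contains the true value leaves the absolute error of every linear function stochastically no larger. For normal noise this fails in every higher dimension.

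**Keywords:** generalized equations, maximal monotone operators, restricted maximum likelihood, stochastic domination, Lorentz cone.

## 1. Introduction

A *generalized M-estimate*, in the terminology of King [9], is a solution $x^\nu\in\mathbb R^n$ of

$$0\in \frac1\nu\sum_{i=1}^{\nu} g(x,\xi_i)+N(x), \tag{1.1}$$

where the observations $\xi_i$ are i.i.d. and $N$ is a maximal monotone operator. In the leading case $N$ is the normal cone operator of a closed convex set, and it builds into the estimate a constraint that is known to hold.

Suppose that the mean $Eg$ is strongly monotone with Jacobian $H$ at the true solution $x^*$, and that $N$ has a proto-derivative $N'$ there. Under Lipschitz and moment conditions, King showed that $\sqrt\nu(x^\nu-x^*)$ converges in distribution to the solution $u$ of

$$c\in Hu+N'(u),\qquad c\sim\mathcal N(0,\Sigma),\quad \Sigma=\operatorname{cov}g(x^*,\xi_1). \tag{1.2}$$

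This gives one limit law for each operator, and our question concerns the whole family. *How large can the error $|a\cdot u|$ of a linear function be made by the choice of $N$?* In particular, does the usual normal confidence interval remain valid when it is centered at the constrained estimate?

Assume the information identity, that $H$ is a positive multiple of $\Sigma$, and normalize so that $H=\Sigma=I$ and $|a|=1$. Then $|u|\le|c|$, but the operator can turn errors in other directions into error in the direction $a$. For a standard normal vector $z$ in $\mathbb R^n$, put

$$W_n=\begin{cases}|z_1|,& n\le3,\\ \tfrac12(z_1+|z|),& n\ge4.\end{cases} \tag{1.3}$$

We prove that

$$\Pr\{|a\cdot u|>t\}\le \Pr\{W_n>t\}\quad\text{for all }t\ge0, \tag{1.4}$$

and that a single operator gives equality for every $t$. The largest mean squared error is therefore exactly $\max\{1,(n+1)/4\}$. The one-sided bound $a\cdot u\le\frac12(a\cdot c+|c|)$ is immediate from monotonicity. For $n\ge3$, inequality (1.4) says that the two tails together weigh no more than this bound allows for one.

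The dimension that matters is the number of linear combinations of $x$ that enter $N$. For convex constraints satisfied by the root of $Eg$, the asymptotic bound holds uniformly over the constraint set. We also show that, when $\Sigma$ is nonsingular, all such constraints are asymptotically harmless to all linear functions if and only if $n\le3$ and the information identity holds.

The asymptotic theory of (1.1) has been developed by King and Rockafellar [10], Geyer [5] and Brunel [2], among others. Davis, Drusvyatskiy and Jiang [3] prove optimality when the solution map is smooth. These papers treat one constraint at a time.

The work closest to ours concerns a restricted normal mean. Stochastic reduction of error was proved for the coordinates of isotonic regression by Kelly [8] and by Hwang and Peddada [6], and for cones given by one or two linear inequalities by Rueda and Salvador [14]. For arbitrary closed convex sets, Iwasa and Moritani [7] proved it in the plane, even for the probabilities of all symmetric convex sets, and they discuss some extensions to higher dimensions. It is also known that a true constraint can hurt. See Lee [11] for the tree order, Shinozaki and Chang [15] for the orthant, and Fernández, Rueda and Salvador [4] for circular cones, an example we use below. Al-Ghattas [1] studies a different reversal, between nested constraints. To our knowledge, the extremal law and the three-dimensional statement for arbitrary convex sets are new.

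Section 2 contains the geometric fact on which everything rests: on each meridian of each sphere about the origin, the points where the error is at most $t$ include an arc of height $2t$. Section 3 turns this into (1.4). Dimension three enters through Archimedes' theorem that the area of a spherical zone depends only on its height. Section 4 gives the results for (1.1), with an example and remarks. The linearization needed there is proved in an Appendix.

## 2. The Band Property

A mapping $T:\mathbb R^n\to\mathbb R^n$ is *firmly nonexpansive* if $2T-I$ is Lipschitz with modulus one. By Minty's theorem [12], these mappings are the resolvents $(I+M)^{-1}$ of maximal monotone operators $M$. We use two subclasses:

- $T$ is of *type H* if it is firmly nonexpansive and positively homogeneous.
- $T$ is of *type P* if it is the projection onto a closed convex set containing the origin.

In both cases $T(0)=0$, and so

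$$|2T(y)-y|\le|y|,\qquad |T(y)|\le|y|. \tag{2.1}$$

Throughout this section $n\ge2$ and $T$ is of one of these types. Fix orthonormal vectors $e,\omega$ and a radius $r>0$. We parametrize the meridian from $-re$ to $re$ by height, and record the $e$-component of $T$ along it:

$$y(s)=se+\sqrt{r^2-s^2}\,\omega,\qquad F(s)=e\cdot T(y(s)),\qquad -r\le s\le r.$$

The slope of $F$ can exceed one. The next proposition shows that its average slope between opposite values cannot.

**Proposition 2.1.** *If $t>0$, $s^-<s^+$, $F(s^-)=-t$ and $F(s^+)=t$, then $s^+-s^-\ge2t$.*

**Proof.** The mapping $r^{-1}T(r\,\cdot)$ has the same type as $T$, so we may take $r=1$. Write $y^\pm=y(s^\pm)$ and $s^\pm=\cos\theta^\pm$, with $0\le\theta^+<\theta^-\le\pi$. The angle between $y^+$ and $y^-$ is $\Delta=\theta^--\theta^+$. Suppose, for a contradiction, that $s^+-s^-<2t$.

*Type H.* The function $f(y)=e\cdot(2T(y)-y)$ is positively homogeneous and has Lipschitz modulus one. Write $f(y^\pm)=\cos\alpha^\pm$ with $\alpha^\pm\in[0,\pi]$. For $\mu>0$, the inequality $|f(y^+)-f(\mu y^-)|^2\le|y^+-\mu y^-|^2$ reads

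$$2(\cos\Delta-\cos\alpha^+\cos\alpha^-)\le \mu^{-1}\sin^2\alpha^++\mu\sin^2\alpha^-.$$

Taking the infimum over $\mu$ gives $\cos\Delta\le\cos(\alpha^+-\alpha^-)$, that is,

$$|\alpha^+-\alpha^-|\le\Delta. \tag{2.2}$$

Now write $s^\pm=m\pm h$ and put $h'=2t-h$, so that $h'>h$. Then $\cos\alpha^\pm=\pm2t-s^\pm=-m\pm h'$. Since the integrand below is even,

$$|\alpha^+-\alpha^-|=\int_{m-h'}^{m+h'}\frac{ds}{\sqrt{1-s^2}}>\int_{m-h}^{m+h}\frac{ds}{\sqrt{1-s^2}}=\Delta .$$

This contradicts (2.2).

*Type P.* Put $x^\pm=T(y^\pm)$ and $v^\pm=y^\pm-x^\pm$. Our supposition says that $e\cdot v^+<e\cdot v^-$, so either $e\cdot v^->0$ or $e\cdot v^+<0$. Replacing $e$ by $-e$ and exchanging the two points turns the second case into the first. We may therefore assume that the angle $\gamma$ between $e$ and $v^-\neq0$ is less than $\pi/2$.

Every vector $d$ with $d\cdot v^-\le0$ satisfies $e\cdot d\le|d|\sin\gamma$. The vector $v^-$ is normal to the convex set at $x^-$, and the set contains $0$ and $x^+$. We may thus take $d=-x^-$ and $d=x^+-x^-$, which gives

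$$t\le|x^-|\sin\gamma,\qquad 2t\le|x^+-x^-|\sin\gamma. \tag{2.3}$$

Since $x^-\cdot v^-\ge0$, we also have $|x^-|^2+|v^-|^2\le1$. Hence there is $\beta\in(0,\pi/2)$ with $t=\sin\beta\sin\gamma$, and (2.3) yields

$$|v^-|\le\cos\beta,\qquad 2\sin(\Delta/2)=|y^+-y^-|\ge|x^+-x^-|\ge2\sin\beta .$$

The second inequality says that $\theta^+\le\theta^--2\beta$. The first shows that

$$\cos\theta^-=|v^-|\cos\gamma-\sin\beta\sin\gamma$$

lies between $-\cos(\gamma-\beta)$ and $\cos(\gamma+\beta)$. Thus $\gamma+\beta\le\theta^-\le\pi-|\gamma-\beta|$, and so $\gamma\le\theta^--\beta\le\pi-\gamma$. It follows that

$$s^+-s^-\ge\cos(\theta^--2\beta)-\cos\theta^-=2\sin\beta\,\sin(\theta^--\beta)\ge2\sin\beta\sin\gamma=2t,$$

again a contradiction. □

**Theorem 2.2.** *For $0<t\le r$, the set $\{s\in[-r,r]:|F(s)|\le t\}$ contains an interval of length $2t$.*

**Proof.** By (2.1) we have $|2F(s)-s|\le r$. Therefore $F\le t$ on $[-r,-r+2t]$ and $F\ge-t$ on $[r-2t,r]$. If $F\le t$ everywhere, the second of these intervals will do.

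Otherwise let $s^+=\inf\{s:F(s)>t\}$. Then $s^+\ge-r+2t$, $F(s^+)=t$, and $F\le t$ on $[s^+-2t,s^+]$. If $F(s)<-t$ at some point of this interval, continuity gives $s^-\in(s,s^+)$ with $F(s^-)=-t$. Since $s^+-s^-<2t$, this contradicts Proposition 2.1. □

**Remark 2.3.** It is not enough that $T$ be firmly nonexpansive and fix the origin. Take $T(y)=\frac12\bigl(y+\min\{|y|,|y+e|\}\,e\bigr)$ and $r=1$. Then $F$ is strictly increasing, and near its zero $s=1-\sqrt3$ it equals $\frac12(s+\sqrt{2+2s})$. Its slope there exceeds one, so the conclusion of Theorem 2.2 fails for small $t$.

## 3. Computation of the Extremal Distribution

We now integrate over the meridians. For $z=(z_1,z')\in\mathbb R\times\mathbb R^{n-1}$, let $w_n(z)$ denote the right side of (1.3). The symbol $W_n$ is reserved for $w_n(z)$ with $z$ standard normal.

**Theorem 3.1.** *Let $z$ be a spherically symmetric random vector in $\mathbb R^n$, let $e$ be a unit vector, and let $T$ be of type H or type P. Then*

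$$\Pr\{|e\cdot T(z)|>t\}\le\Pr\{w_n(z)>t\}\quad\text{for all }t\ge0. \tag{3.1}$$

*Equality holds for all $t$ when $T$ is the type H mapping*

$$T^*(y)=\begin{cases}y,&n\le3,\\ \tfrac12(y+|y|e),&n\ge4.\end{cases} \tag{3.2}$$

**Proof.** For $n=1$ the inequality follows from (2.1). Let $n\ge2$, and take $e$ to be the first coordinate vector. By right continuity we may assume $t>0$. Condition on $|z|=r$. If $r\le t$, the left side of (3.1) vanishes by (2.1).

If $r>t$, write $z=se+\sqrt{r^2-s^2}\,\omega$. The height $s$ is independent of $\omega$, and its density on $[-r,r]$ is proportional to

$$(r^2-s^2)^{(n-3)/2}.$$

By Theorem 2.2, the conditional probability given $\omega$ that $|e\cdot T(z)|\le t$ is at least the smallest mass of a subinterval of length $2t$.

For $n\le3$ the density is nondecreasing in $|s|$, and $[-t,t]$ has the smallest mass. For $n\ge3$ the density is nonincreasing in $|s|$, and $[-r,-r+2t]$ has the smallest mass. These intervals are the events $\{|z_1|\le t\}$ and $\{\frac12(z_1+|z|)\le t\}$, which proves (3.1).

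Finally, $y\mapsto|y|e$ has Lipschitz modulus one. So $T^*$ is of type H, and $|e\cdot T^*(z)|=w_n(z)$. □

For $n=3$ the density is constant, and the two expressions in (1.3) have the same law. Since $E\,z_1|z|=0$, we have in every dimension

$$E\,W_n^2=\max\{1,(n+1)/4\}. \tag{3.3}$$

To read Theorem 3.1 as a finite-sample result, suppose that we observe $\theta+z$ and know that $\theta$ lies in a closed convex set $X$. The error of the projected observation is $T(z)$, where $T$ is the projection onto $X-\theta$. This mapping is of type P wherever $\theta$ lies in $X$.

For $n\ge4$ the mapping $T^*$ is not a projection, but projections onto circular cones come close to it.

**Proposition 3.2.** *Let $n\ge4$ and let $e$ be the first coordinate vector.*

*(i) If $z$ is uniform on the unit sphere, then for each $t\in(0,1)$ equality holds in (3.1) for the projection onto some circular cone.*

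*(ii) If $z$ is standard normal and $\Pi$ is the projection onto the Lorentz cone $\{y:|y'|\le y_1\}$, then*

$$E\,(e\cdot\Pi(z))^2=\tfrac14\bigl(1+E\max\{z_1^2,|z'|^2\}\bigr)>\tfrac n4, \tag{3.4}$$

*and $\sup_t\bigl|\Pr\{e\cdot\Pi(z)>t\}-\Pr\{W_n>t\}\bigr|\to0$ as $n\to\infty$.*

**Proof.** (i) Take the cone with axis $e$ and half-angle $\alpha\in(0,\pi/2)$, where $\cos^2\alpha=t$. Consider a unit vector at angle $\theta$ from $e$. The $e$-component of its projection is $\cos\theta$ if $\theta\le\alpha$, and $\cos\alpha\,[\cos(\theta-\alpha)]_+$ otherwise. This exceeds $t$ exactly when $\theta<2\alpha$. The same is true of $w_n=\cos^2(\theta/2)$.

(ii) For $\alpha=\pi/4$ the same formula becomes

$$e\cdot\Pi(y)=\tfrac12(y_1+|y'|)_++\tfrac12(y_1-|y'|)_+. \tag{3.5}$$

The average of its square over the two signs of $y_1$ is $\frac14(y_1^2+\max\{y_1^2,|y'|^2\})$. This gives (3.4), because $E|z'|^2=n-1$.

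With probability tending to one, $e\cdot\Pi(z)=\frac12(z_1+|z'|)$. Moreover $|z|-|z'|\to0$ in probability, and $|z'|-\sqrt n$ tends in law to $\mathcal N(0,\frac12)$. Hence $e\cdot\Pi(z)-\frac12\sqrt n$ and $W_n-\frac12\sqrt n$ both tend in law to $\mathcal N(0,\frac38)$. The limit is continuous, so the distribution functions converge uniformly. □

By (3.4), the bound by $|z_1|$ fails for normal noise in every dimension $n\ge4$. For the bias, the Lorentz cone is exactly extremal among convex constraints and convex penalties.

**Proposition 3.3.** *Let $z$ be standard normal, and let $T=(I+\partial\psi)^{-1}$, where $\psi$ is a closed convex function with $\psi\ge\psi(0)=0$. Then*

$$|E\,T(z)|\le b_n:=\tfrac12E\max\{|z_1|,|z'|\},$$

*with equality for $T=\Pi$.*

**Proof.** We have $T=\nabla\phi$, where $\phi(y)=\max_x\{x\cdot y-\frac12|x|^2-\psi(x)\}$ and the maximum is attained at $x=T(y)$. By rotation invariance it is enough to bound $E\,e\cdot T(z)$ for the first coordinate vector $e$. Gaussian integration by parts gives

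$$E\,e\cdot T(z)=E\,z_1\phi(z)=\tfrac12E\,|z_1|\bigl[\phi(|z_1|,z')-\phi(-|z_1|,z')\bigr]. \tag{3.6}$$

Let $y^\pm=(\pm s,y')$ with $s>0$, and put $\rho=|y'|$ and $x=T(y^+)$. For $0\le\tau<1$ we have $\psi(\tau x)\le\psi(x)$. Using $\tau x$ as a candidate in the maximum that defines $\phi(y^-)$, we obtain

$$\phi(y^+)-\phi(y^-)\le x\cdot(y^+-\tau y^-)-\tfrac12(1-\tau^2)|x|^2\le\frac{|y^+-\tau y^-|^2}{2(1-\tau^2)}=\tfrac12\Bigl(\mu s^2+\frac{\rho^2}{\mu}\Bigr),$$

where $\mu=(1+\tau)/(1-\tau)$. Choose $\mu=\max\{1,\rho/s\}$. The bound becomes $s\rho$ if $\rho\ge s$, and $\frac12(s^2+\rho^2)$ otherwise.

For $T=\Pi$, the function $\phi$ equals $\frac12|y|^2$ on the cone, $0$ on its negative, and $\frac14(y_1+|y'|)^2$ elsewhere. It therefore attains the bound at every pair $y^\pm$, and so it maximizes (3.6). Averaging (3.5) over the sign of $y_1$ gives the value $b_n$. □

## 4. Asymptotics

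We return to (1.1). Let $D$ be a closed ball centered at $x^*$, and write $Eg(x)=E\,g(x,\xi_1)$. The hypotheses are local forms of those in [9], with $Eg$ differentiable at $x^*$ and $\Sigma$ nonsingular.

*Probabilistic Assumptions*

**P.1** The function $g(x,\cdot)$ is measurable for each $x\in D$.

**P.2** The function $g(\cdot,\xi)$ is Lipschitz on $D$, with a modulus that is square integrable in $\xi$.

**P.3** The vector $g(x^*,\xi_1)$ is square integrable and has nonsingular covariance $\Sigma$.

*Analytical Assumptions*

**A.1** The function $Eg$ is strongly monotone on $D$ and differentiable at $x^*$, with Jacobian $H$.

**A.2** The operator $N$ is maximal monotone, and $0\in Eg(x^*)+N(x^*)$.

By $x^\nu$ we mean any random vector that solves (1.1) in $D$ whenever there is a solution in $D$. By the Appendix, such a solution exists with probability tending to one.

We call $N$ *proto-differentiable* if the sets $\tau^{-1}[\operatorname{gph}N-(x^*,-Eg(x^*))]$ converge as $\tau\downarrow0$. Their limit is a cone, the graph of $N'$. We call $N$ a *true constraint* if $Eg(x^*)=0$ and $N$ is the normal cone operator $N_X$ of a closed convex set $X\ni x^*$.

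To allow for parameters that $N$ does not involve, we write

$$N(x)=B^TN_0(Bx), \tag{4.1}$$

where $B$ is a $k\times n$ matrix of rank $k\geq 1$ and $N_0$ is maximal monotone on $\mathbb R^k$. The choice $B=I$ is always available. Let $V=H^{-1}\Sigma H^{-T}$ be the usual sandwich covariance. For $a\ne0$, define $\sigma>0$ and $\kappa\in[0,1]$ by

$$\sigma^2=a^TVa,\qquad \kappa^2=\sigma^{-2}\,a^TVB^T(BVB^T)^{-1}BVa.$$

Thus $\kappa$ is the multiple correlation of $a\cdot u_0$ with $Bu_0$, where $u_0\sim\mathcal N(0,V)$.

**Theorem 4.1.** *Suppose that P.1–3, A.1–2 and (4.1) hold, and that $H=\lambda\Sigma$ for some $\lambda>0$. Let $\zeta$ be standard normal and independent of $W_k$. For $t>0$, put*

$$p_\nu(N,t)=\Pr\{\sqrt\nu\,|a\cdot(x^\nu-x^*)|>\sigma t\},\qquad p(t)=\Pr\{|\kappa W_k+\sqrt{1-\kappa^2}\,\zeta|>t\}.$$

*(i) If $N$ is proto-differentiable, then $\limsup_\nu p_\nu(N,t)\le p(t)$.*

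*(ii) For the given $g$, $x^*$, $B$ and $a$, some proto-differentiable $N$ satisfying A.2 and (4.1) has $\lim_\nu p_\nu(N,t)=p(t)$ for all $t>0$.*

*(iii) If $Eg(x^*)=0$, then $\limsup_\nu\sup_N p_\nu(N,t)\le p(t)$, where the supremum is over all true constraints of the form (4.1) with the given $B$.*

*For $k\le3$ we have $p(t)=\Pr\{|\zeta|>t\}$, whatever the value of $\kappa$.*

**Proof.** Let $N_\nu$, $S_\nu$ and $c^\nu$ be as in the Appendix, and put

$$M_\nu=\lambda V^{1/2}N_\nu V^{1/2},\qquad T_\nu=(I+M_\nu)^{-1},\qquad z^\nu=\lambda V^{1/2}c^\nu,\qquad e=V^{1/2}a/\sigma.$$

Since $V=(\lambda H)^{-1}$, we have $S_\nu(c^\nu)=V^{1/2}T_\nu(z^\nu)$, and $z^\nu$ converges in law to a standard normal vector $z$. Each $T_\nu$ is firmly nonexpansive and fixes the origin.

Convergence in law is uniform over test functions with a common bound and a common Lipschitz modulus. Proposition A1 therefore gives, for every bounded Lipschitz $\chi:\mathbb R\to\mathbb R$,

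$$E\,\chi\bigl(\sqrt\nu\,a\cdot(x^\nu-x^*)/\sigma\bigr)-E\,\chi(e\cdot T_\nu(z))\longrightarrow0\quad\text{uniformly in }N. \tag{4.2}$$

Let $L$ be the $k$-dimensional range of $V^{1/2}B^T$, and write $y=y_L+y_\perp$ for the corresponding orthogonal decomposition. By (4.1) and A.2, the set $M_\nu(y)$ lies in $L$ and depends only on $y_L$. Hence $T_\nu$ maps $L$ into $L$, and

$$T_\nu(y)=T_\nu(y_L)+y_\perp. \tag{4.3}$$

In case (iii), $T_\nu$ is the projection onto $\sqrt\nu\,V^{-1/2}(X-x^*)$, and its restriction to $L$ is of type P. In case (i), Corollary A2 shows that $T_\nu$ converges pointwise to a mapping that satisfies (4.3) and whose restriction to $L$ is of type H. Let $T$ denote $T_\nu$ in case (iii) and this limit in case (i).

Choose a unit vector $\bar e\in L$ with $e_L=\kappa\bar e$. By (4.3), $e\cdot T(z)$ is distributed as

$$\kappa U+\sqrt{1-\kappa^2}\,\zeta,\qquad U=\bar e\cdot T(z_L), \tag{4.4}$$

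with $\zeta$ independent of $U$. By Theorem 3.1, applied in $L$, the variable $|U|$ is stochastically no larger than $W_k$.

Take $\chi$ even and nondecreasing on $[0,\infty)$, equal to $0$ on $[0,t-\eta]$ and to $1$ on $[t,\infty)$. The normal density is symmetric and unimodal, so $s\mapsto E\chi(\kappa s+\sqrt{1-\kappa^2}\zeta)$ is even and nondecreasing in $|s|$. Therefore

$$E\,\chi(e\cdot T(z))\le E\,\chi(\kappa W_k+\sqrt{1-\kappa^2}\,\zeta)\le p(t-\eta).$$

Since $p$ is continuous, (i) and (iii) follow from (4.2) on letting $\eta\downarrow0$.

For (ii), let $T^*$ be the mapping (3.2) on $L$ with direction $\bar e$. Put $M^*(y)=(T^*)^{-1}(y_L)-y_L$ and

$$N(x)=-Eg(x^*)+\lambda^{-1}V^{-1/2}M^*\bigl(V^{-1/2}(x-x^*)\bigr). \tag{4.5}$$

This operator satisfies A.2. It has the form (4.1), because the hypotheses place $Eg(x^*)$ in the range of $B^T$. The graph of $M^*$ is a closed cone, so $N$ is proto-differentiable and $M_\nu=M^*$ for all $\nu$. In (4.4), $|U|$ now has the law of $W_k$, which proves (ii).

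If $k\le3$, then $W_k$ is half-normal. By the symmetry of $\zeta$, giving $W_k$ an independent random sign does not change $p(t)$. This proves the last assertion. □

**Corollary 4.2.** *In the setting of Theorem 4.1(i), the limit $u$ of $\sqrt\nu(x^\nu-x^*)$ satisfies*

$$E\,(a\cdot u)^2\le\sigma^2\Bigl(1+\frac{\kappa^2(k-3)_+}{4}\Bigr).$$

*If $N_0$ is the subdifferential of a convex function, then also $|E\,a\cdot u|\le\sigma\kappa\,b_k$. Both bounds are attained.*

**Proof.** The variable $a\cdot u/\sigma$ has the law (4.4). The first bound follows from (3.3), and (4.5) attains it. If $N_0$ is a subdifferential, Proposition 3.3 applies to the restriction of each $T_\nu$ to $L$, and dominated convergence gives the second bound. To attain it, replace $T^*$ in (4.5) by the projection onto the Lorentz cone in $L$ with axis $\bar e$. □

We next drop the information identity, and we do not assume that $H$ is symmetric.

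**Theorem 4.3.** *Suppose that P.1–3 and A.1 hold and that $Eg(x^*)=0$. For a closed convex set $X\ni x^*$, let $u_X$ be the limit in law of $\sqrt\nu(x^\nu-x^*)$ when $N=N_X$. Let $u_0\sim\mathcal N(0,V)$. The following are equivalent:*

*(i) For every such $X$ and every $a$, $|a\cdot u_X|$ is stochastically no larger than $|a\cdot u_0|$.*

*(ii) For every such $X$ and every $a$, $E(a\cdot u_X)^2\le E(a\cdot u_0)^2$.*

*(iii) $n\le3$ and $H=\lambda\Sigma$ for some $\lambda>0$.*

**Proof.** By Corollary A2, the limit exists and equals $(H+N_K)^{-1}(c)$, where $K$ is the tangent cone to $X$ at $x^*$. Theorem 4.1 shows that (iii) implies (i), and (i) plainly implies (ii).

Assume (ii). The first step is the familiar Gauss–Markov argument. For a line $X=x^*+\mathbb Rd$ we have $u_X=(d\cdot c)\,d/(d\cdot Hd)$. With $a=V^{-1}d$, condition (ii) becomes

$$|\Sigma^{-1/2}Hd|^2\,|\Sigma^{1/2}d|^2\le(d\cdot Hd)^2.$$

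This forces equality in the Cauchy–Schwarz inequality, so every $d\ne0$ is an eigenvector of $\Sigma^{-1}H$. Hence $H=\lambda\Sigma$, and $\lambda>0$ by A.1.

Now suppose $n\ge4$. Let $X-x^*$ be the image of the Lorentz cone under $V^{1/2}$, and take $a=V^{-1/2}e$, where $e$ is the axis of that cone. By (3.4),

$$E(a\cdot u_X)^2>n/4\ge1=E(a\cdot u_0)^2,$$

contrary to (ii). □

**Example 4.4.** Consider a Gaussian linear model with a random intercept and a random slope. The i.i.d. observations have the law $\mathcal N(A\beta,\;CGC^T+\tau I)$, where $A$ and $C$ are known, $G$ is a $2\times2$ positive semidefinite matrix, and $\tau>0$. Let $x=(\beta,G,\tau)$, let $g$ be the negative score, and suppose that the Fisher information at $x^*$ is nonsingular.

The covariance of an observation is positive definite throughout a small ball $D$, even where $G$ is indefinite. On such a ball P.1–3 and A.1 hold, with $H=\Sigma$ and $Eg(x^*)=0$.

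The semidefinite constraint involves only the three entries of $G$, so $k=3$ however many fixed effects there are. Let $\hat\sigma$ be a consistent estimate of $\sigma$. By Theorem 4.1, the interval

$$a\cdot x^\nu\pm1.96\,\hat\sigma/\sqrt\nu$$

has asymptotic coverage at least $0.95$. This holds for every $a\neq0$ and whatever the rank of the true $G$, although the limit law is not normal when $G$ is singular.

**Remark 4.5.** For $k\ge4$, the variable $W_k$ is the product of a $\chi_k$ variable and an independent $\mathrm{Beta}(\frac{k-1}2,\frac{k-1}2)$ variable, so the worst-case level is easy to compute. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Then $W_5$ has density $4t\bar\Phi(t)$, and

$$\Pr\{W_5>t\}=2t\varphi(t)+2(1-t^2)\bar\Phi(t).$$

With $k=5$ and $\kappa=1$, the largest asymptotic error rate of a nominal $95\%$ interval in Theorem 4.1(i) is therefore about $8.7\%$.

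**Remark 4.6.** Theorem 3.1 gives a short proof of the planar theorem of Iwasa and Moritani [7], and extends it to all spherically symmetric laws and to mappings of type H. Let $C\subset\mathbb R^2$ be closed, convex and symmetric about the origin. Condition on $|z|=r>0$. We may suppose that $C$ meets this circle in a set $C_r$ of positive length.

The disk minus the convex hull of $C_r$ is a disjoint union of antipodal pairs of circular segments $\{|e_j\cdot x|>t_j\}$. Since $|T(z)|\le r$, summing (3.1) over $j$ gives $\Pr\{T(z)\notin C\}\le\Pr\{z\notin C\}$.

**Remark 4.7.** Two questions are left open. In three dimensions the corresponding caps overlap, and we do not know whether Remark 4.6 extends to all symmetric convex sets. For normal noise and $n\ge4$, we have not found the exact worst tail probabilities among convex constraints alone. For that class, Propositions 3.2 and 3.3 give the worst bias exactly and the worst tail probabilities as $n\to\infty$. With (3.3), they place the worst mean squared error in $(n/4,(n+1)/4]$.

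## Appendix

The following is King's linearization argument, arranged so that the remainder does not depend on $N$. Let

$$\Delta_\nu=\frac1\nu\sum_{i=1}^\nu g(\cdot,\xi_i)-Eg,\qquad c^\nu=-\sqrt\nu\,\Delta_\nu(x^*).$$

We use the central limit theorem [9; Theorem A3]: under P.1–3, $\sqrt\nu\,\Delta_\nu$ converges in law to a centered Gaussian element of the space of continuous functions from $D$ to $\mathbb R^n$, with the supremum norm $\|\cdot\|$. In particular $c^\nu$ converges in law to $c\sim\mathcal N(0,\Sigma)$.

For an operator $N$ satisfying A.2, define

$$N_\nu(u)=\sqrt\nu\,\bigl[N(x^*+u/\sqrt\nu)+Eg(x^*)\bigr],\qquad S_\nu=(H+N_\nu)^{-1}.$$

Let $\delta>0$ be a modulus of strong monotonicity for $Eg$ on $D$. Then $H+N_\nu$ is maximal monotone and strongly monotone with modulus $\delta$. Hence $S_\nu$ is defined everywhere, has Lipschitz modulus $1/\delta$, and fixes the origin.

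**Proposition A1.** *Assume P.1–3 and A.1. There are random variables $\varepsilon_\nu\to0$ in probability and events $\Omega_\nu$ with $\Pr\Omega_\nu\to1$ that have the following property. On $\Omega_\nu$, for every $N$ satisfying A.2, equation (1.1) has a solution in $D$, and every such solution $x$ satisfies*

$$|\sqrt\nu(x-x^*)-S_\nu(c^\nu)|\le\varepsilon_\nu .$$

**Proof.** If $x\in D$ solves (1.1), the monotonicity of $N$ gives

$$\bigl(Eg(x)-Eg(x^*)+\Delta_\nu(x)\bigr)\cdot(x-x^*)\le0.$$

Therefore $|x-x^*|\le\rho_\nu:=\|\Delta_\nu\|/\delta$, and $\sqrt\nu\rho_\nu$ is bounded in probability. Let $\Omega_\nu$ be the event that $\rho_\nu$ is less than the radius of $D$.

The operator $N+N_D$ is maximal monotone, because $x^*\in\operatorname{dom}N\cap\operatorname{int}D$; see [13; Chapter 12]. By Brouwer's theorem, the mapping

$$x\mapsto(I+N+N_D)^{-1}\bigl(x-Eg(x)-\Delta_\nu(x)\bigr)$$

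has a fixed point in $D$. This point solves (1.1) with $N+N_D$ in place of $N$. On $\Omega_\nu$, the preceding estimate puts it in the interior of $D$, so it solves (1.1) itself.

For any solution $x\in D$, equation (1.1) can be rewritten as $\sqrt\nu(x-x^*)=S_\nu(c^\nu-R_\nu(x))$, where

$$R_\nu(x)=\sqrt\nu\,[Eg(x)-Eg(x^*)-H(x-x^*)]+\sqrt\nu\,[\Delta_\nu(x)-\Delta_\nu(x^*)].$$

Both terms tend to zero in probability, uniformly over $x\in D$ with $|x-x^*|\le\rho_\nu$. For the first this follows from differentiability. For the second it follows from the tightness of $\sqrt\nu\Delta_\nu$ in the space of continuous functions. Take $\varepsilon_\nu$ to be $\delta^{-1}$ times the supremum of $|R_\nu|$ over this set. □

**Corollary A2** (cf. [9; Corollary 4.2]). *If in addition $N$ satisfies A.2 and is proto-differentiable, then $S_\nu$ converges locally uniformly to the positively homogeneous mapping $S=(H+N')^{-1}$, and $\sqrt\nu(x^\nu-x^*)$ converges in law to $S(c)$. A true constraint $N_X$ is proto-differentiable, with $N'=N_K$ for the tangent cone $K$ to $X$ at $x^*$.*

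**Proof.** The graphs of the $S_\nu$ are the images of those of the $N_\nu$ under a fixed linear isomorphism. They therefore converge to the graph of $S$, which is a cone. By the Arzelà–Ascoli theorem, every subsequence of $S_\nu$ has a locally uniformly convergent subsequence, and its limit must be $S$. Convergence in law now follows from Proposition A1.

For a true constraint, $N_\nu$ is the normal cone operator of $\sqrt\nu(X-x^*)$. These convex sets converge to $K$. By Attouch's theorem [13; Theorem 12.35], the graphs of their normal cone operators converge to the graph of $N_K$. □
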